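\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithmic,algorithm}

\let\epsilon\varepsilon
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\F}{\mathcal F}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Clustering processes without mixing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several samples from stationary ergodic processes are to be grouped according
to the distributions that generated them. When the number of groups is
unknown, this is impossible in general, and existing algorithms rely on
quantitative prior information, typically a bound on the mixing rates. We show
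that no such bound is needed. A single algorithm, with no parameters to tune
and running time almost linear in the sample length, is strongly consistent
for all $\alpha$-mixing processes, however slowly they mix and however the
samples depend on each other. Given the number of clusters, the same algorithm
is strongly consistent for all stationary ergodic processes. A variant of it
has a finite-sample error bound, and attains the optimal separation exponent
under every polynomial mixing rate without knowing that rate. Finally, for
finite alphabets, we give a necessary and sufficient condition on a class of
processes for weakly consistent clustering to be possible when the number of
clusters is unknown and one-sample clusters are unrestricted.
\end{abstract}

\section{Introduction}
Suppose that each of $N$ data points is a time series, generated by one of $k$
unknown stationary ergodic distributions. In this situation there is an
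unambiguous correct clustering: the one whose clusters correspond to the
distributions. Ryabko \cite{Ryabko:10clust} proposed to judge an algorithm by
whether it finds this clustering as the series get longer, either with
probability tending to one (weak consistency) or from some time on almost
surely (strong consistency).

Two theorems are proved in \cite{Ryabko:10clust}. If $k$ is known and the
samples are jointly stationary ergodic, then strong consistency is attainable.
If $k$ is unknown, then weak consistency is attainable for bounded processes,
provided that the algorithm is given a sequence $\alpha_n\to0$ that bounds the
$\alpha$-mixing coefficients of the joint distribution. The second theorem
needs some assumption beyond ergodicity: already for two independent binary
$B$-processes, no test can consistently decide whether their distributions
coincide \cite{Ryabko:10discr}.

For known $k$, later work has removed all assumptions on the joint
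distribution, allowed new samples to arrive on-line, and introduced other
distances \cite{Khaleghi:16,Ryabko:12red}; see \cite{Ryabko:19} for a survey.
For unknown $k$, the results we are aware of keep the original scheme
\cite{Khaleghi:16,Ryabko:12red,Ryabko:19}. An empirical distance is compared
with a threshold, and the threshold comes from prior knowledge, either of the
speed at which frequencies converge or of the distance between the clusters.
In the related problem of hypothesis testing, countable unions of uniformly
ergodic families can be handled \cite{Nobel:06}, and it is also known that
summable mixing coefficients can be estimated from a sample path
\cite{Khaleghi:23}. None of these results covers processes about which one
knows only that the mixing coefficients tend to zero.

Here we show that this knowledge is enough. The point is that clustering does
not require the frequencies to be close to their limits. It requires the
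frequencies in two samples from the same process to be close \emph{to each
other}, and for this there is a universal rate. Write $\hat d$ for the
empirical distributional distance, in the $\ell_2$ form defined below. We prove
that any two sequences $X$ and $Y$ with the same $\alpha$-mixing distribution
satisfy
\begin{equation}\label{eq:key}
 \sum_{r=1}^\infty \hat d\,(X_{1..2^r},Y_{1..2^r})^2<\infty
 \quad\text{a.s.}
\end{equation}
If the distributions differ, then the terms of this series have a positive
limit. So the part of the series with $\sqrt n<2^r\le n$ tends either to $0$
or to $\infty$, and it can be compared with the threshold~$1$. The result is
Theorem~\ref{th:main}, which contains both consistency statements of
\cite{Ryabko:10clust}. For unknown $k$ it removes the bound on the rates, the
assumptions on the joint distribution and the boundedness, and it replaces weak
consistency by strong. With $N=2$ it gives a strongly consistent homogeneity
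test for the class of all $\alpha$-mixing processes. In particular, the
impossibility result for $B$-processes does not extend to their subclass of
weak Bernoulli ($\beta$-mixing) processes.

The proof of \eqref{eq:key} has two steps. In any stationary process, the
averages over the last $2^r$ and the next $2^r$ observations have
square-summable differences. This is an elementary case of the square function
inequalities of ergodic theory \cite{Jones:96}. Mixing then lets us replace the
past by an independent copy. We make this replacement for all $r$ at once, so
that only one mixing coefficient enters the bound, and its rate of decay plays
no role.

Next we turn to the speed of convergence, which is raised as an open question
in \cite{Ryabko:10clust}. We give a second dissimilarity, also free of tuning
parameters and strongly consistent for all $\alpha$-mixing processes, with a
finite-sample error bound (Theorem~\ref{th:adapt}). If $\alpha(l)=O(l^{-a})$,
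then it resolves clusters that are $n^{-\theta+\epsilon}$ apart, where
$\theta=\min\{a/(1+a),1/2\}$. This exponent cannot be improved even if $a$ and
$k$ are known. The construction compares empirical distributions of statistics
of sub-blocks, an idea taken from subsampling \cite{Politis:94}. The comparison
uses the kernel distance of \cite{Gretton:12}, maximized over bandwidths as in
\cite{Sriperumbudur:09}. Unlike in subsampling theory, no limit law or
normalizing sequence is assumed.

Our last result (Theorem~\ref{th:crit}) determines, for finite alphabets and
weak consistency, exactly which classes can replace the $\alpha$-mixing
processes in Theorem~\ref{th:main}. The condition is expressed through closed
sets and ergodic decompositions, following the approach to hypothesis testing
in \cite{Ryabko:12test}.

\section{Preliminaries}
The alphabet $A$ is either $\R$ or a finite set with at least two letters.
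Logarithms are binary, and $X_{s..t}$ stands for $X_s,\dots,X_t$. The sets of
stationary and of stationary ergodic distributions on $A^\infty$ are denoted
$\mathcal S$ and $\mathcal E$. In the proofs a stationary process is extended
to negative times, and $\F_t:=\sigma(X_s:s\le t)$.

Let $B_1,B_2,\dots$ be a list of all words if $A$ is finite, and of all
non-empty open boxes with rational vertices, of all dimensions, if $A=\R$. We
regard $B_i$ as a subset of $A^{|B_i|}$ and order the list so that $|B_i|\le i$.
Put $\rho(B):=\rho(X_{1..|B|}\in B)$, and for $\x=X_{1..n}$ put
\[
 \nu(\x,B):=\frac1n\,\#\{t:\ 1\le t\le n-|B|+1,\ X_{t..t+|B|-1}\in B\}.
\]

\begin{definition}[distributional distance, $\ell_2$ form]
Associate with a process $\rho$ and with a sample $\x$ the vectors
\[
 \Phi(\rho):=\big(2^{-i/2}\rho(B_i)\big)_{i\ge1},\qquad
 \Phi(\x):=\big(2^{-i/2}\nu(\x,B_i)\big)_{i\ge1}
\]
in the unit ball of $\ell_2$. Set
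$d(\rho,\rho'):=\|\Phi(\rho)-\Phi(\rho')\|$ and
$\hat d(\x,\y):=\|\Phi(\x)-\Phi(\y)\|$.
\end{definition}
The function $d$ is a metric on $\mathcal S$, bounded by $1$. The usual
distributional distance $\sum_i2^{-i}|\rho(B_i)-\rho'(B_i)|$ of \cite{Gray:88}
lies between $d^2$ and $d$.

Up to a boundary effect, $\Phi(\x)$ is an average of the stationary sequence
$\phi_t:=(2^{-i/2}\one\{X_{t..t+|B_i|-1}\in B_i\})_{i\ge1}$. Indeed, in the
$i$th coordinate at most $i-1$ terms are missing, and
$\sum_i2^{-i}(i-1)^2=3$, so
\begin{equation}\label{eq:edge}
 \Big\|\Phi(X_{s+1..s+n})-\frac1n\sum_{t=s+1}^{s+n}\phi_t\Big\|\le\frac2n .
\end{equation}
Applying the ergodic theorem in each coordinate, and dominated convergence to
the sum over coordinates, we get
\begin{equation}\label{eq:erg}
 \Phi(X_{1..n})\to\Phi(\rho)\quad\rho\text{-a.s., for every }\rho\in\mathcal E.
\end{equation}

The mixing coefficients of a stationary process $\rho$ are
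\[
 \alpha(l)=\alpha_\rho(l):=\sup\big\{|\rho(G\cap G')-\rho(G)\rho(G')|:
 G\in\F_0,\ G'\in\sigma(X_l,X_{l+1},\dots)\big\},
\]
and $\rho$ is \emph{$\alpha$-mixing} if $\alpha(l)\to0$. Such a process is
ergodic. We use the covariance inequality of \cite{Ibragimov:62}: if $U$ is
$\F_t$-measurable, $V$ is $\sigma(X_{t+l},X_{t+l+1},\dots)$-measurable, and
both take values in $[-1,1]$, then
\begin{equation}\label{eq:cov}
 |\Cov(U,V)|\le4\alpha(l).
\end{equation}

To apply \eqref{eq:cov} to vectors without any loss in the dimension, we use
the classical Fourier representation of the Gaussian kernel (see, e.g.,
\cite{Rahimi:07}). On an auxiliary probability space take independent centred
Gaussian variables $\xi_1,\xi_2,\dots$ of variance $2$. For $u\in\ell_2$ let
$\xi(u):=\sum_i\xi_iu_i$, with value $0$ on the null set where the series
diverges. Regard $\psi(u):=(\cos\xi(u),\sin\xi(u))$ as an element of the
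separable Hilbert space of square-integrable $\R^2$-valued functions of $\xi$.
Then $\|\psi(u)\|=1$ and
\begin{equation}\label{eq:gauss}
 \langle\psi(u),\psi(v)\rangle=\E_\xi\cos\xi(u-v)=e^{-\|u-v\|^2}.
\end{equation}

\begin{lemma}[mixing and the Gaussian kernel]\label{l:kernel}
Let $U,V$ be random elements of $\ell_2$, measurable with respect to $\F_t$
and $\sigma(X_{t+l},X_{t+l+1},\dots)$ respectively. Let $\tilde U$ be a copy
of $U$ independent of $V$. Then
\begin{align}
 \big|\E e^{-\|U-V\|^2}-\E e^{-\|\tilde U-V\|^2}\big|&\le8\alpha(l),
 \label{eq:k1}\\
 \E\big\|\E(\psi(V)|\F_t)-\E\psi(V)\big\|^2&\le8\alpha(l).\label{eq:k2}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:gauss} and Fubini's theorem, the difference in \eqref{eq:k1} is
the average over $\xi$ of
\[
 \Cov(\cos\xi(U),\cos\xi(V))+\Cov(\sin\xi(U),\sin\xi(V)),
\]
where the covariances are taken with $\xi$ fixed. The left side of
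\eqref{eq:k2} is the average of the same expression with $\cos\xi(U)$ and
$\sin\xi(U)$ replaced by $\E(\cos\xi(V)|\F_t)$ and $\E(\sin\xi(V)|\F_t)$.
Inequality \eqref{eq:cov} applies to each of these covariances.
\end{proof}

The next lemma is the square function inequality mentioned in the
introduction. It requires only stationarity.

\begin{lemma}[past and future averages]\label{l:square}
Let $(f_t)_{t\in\mathbb Z}$ be a stationary sequence in the unit ball of a
separable Hilbert space, and let $S_r(s):=2^{-r}\sum_{t=s+1}^{s+2^r}f_t$. Then
$\|S_r(s)-S_r(s')\|\le2^{1-r}|s-s'|$, and
\[
 \sum_{r=0}^\infty\E\|S_r(0)-S_r(-2^r)\|^2\le4 .
\]
\end{lemma}
\begin{proof}
The sums defining $S_r(s)$ and $S_r(s')$ differ in at most $2|s-s'|$ terms,
which gives the first claim. Let $v_r:=\E\|S_r(0)\|^2\in[0,1]$. Since
$S_r(0)+S_r(-2^r)=2S_{r+1}(-2^r)$, the parallelogram identity and stationarity
give $\E\|S_r(0)-S_r(-2^r)\|^2=4(v_r-v_{r+1})$. The sum telescopes.
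\end{proof}

The following lemma is our main tool. It says that if the past predicts a
sequence of statistics with square-summable errors, then so does a sequence of
constants.

\begin{lemma}[replacing the past by constants]\label{l:dec}
Let the process be $\alpha$-mixing. For $j\in\N$ let $Z_j=Z_j(X_1,X_2,\dots)$
and $Z_j^-$ be random elements of a separable Hilbert space, with $Z_j^-$
being $\F_0$-measurable. Write $Z_j^g:=Z_j(X_{g+1},X_{g+2},\dots)$, and suppose
that
\begin{equation}\label{eq:pred}
 \sum_j\E\|Z_j^g-Z_j^-\|^2<\infty\quad\text{for every }g\in\N .
\end{equation}
Then there are non-random $z_j$ such that $\sum_j\|Z_j-z_j\|^2<\infty$ a.s.
If, in addition, $\|Z_j\|\le1$ for all $j$, then $Z_j-\E Z_j\to0$ a.s.
\end{lemma}
\begin{proof}
Let $(\tilde Z_j)$ be a copy of the whole sequence $(Z_j^-)$, independent of
the process. Fix $g$ and $J\le J'$. The vectors $U=(Z_J^-,\dots,Z_{J'}^-)$ and
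$V=(Z_J^g,\dots,Z_{J'}^g)$ lie in a direct sum of separable Hilbert spaces,
which embeds isometrically in $\ell_2$. By stationarity, $V$ has the same
distribution as $(Z_J,\dots,Z_{J'})$. Hence \eqref{eq:k1} and $e^{-x}\ge1-x$
give
\[
 \E\exp\Big(-\sum_{j=J}^{J'}\|Z_j-\tilde Z_j\|^2\Big)
 \ge1-\sum_{j\ge J}\E\|Z_j^g-Z_j^-\|^2-8\alpha(g).
\]
As $J'\to\infty$, the left side tends to a limit that is at most
$p:=P(\sum_j\|Z_j-\tilde Z_j\|^2<\infty)$. Letting $J\to\infty$ and using
\eqref{eq:pred}, we obtain $p\ge1-8\alpha(g)$. Since $g$ is arbitrary, $p=1$.
By Fubini's theorem, almost every realization of $(\tilde Z_j)$ can be taken
for $(z_j)$.

If $\|Z_j\|\le1$, then the sequence $z_j$ is bounded, because $Z_j-z_j\to0$
a.s. Bounded convergence gives $\E Z_j-z_j\to0$, and the last claim follows.
\end{proof}

\section{Main results}
We use the formulation of \cite{Ryabko:10clust}, with assumptions on the
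marginals only, as in \cite{Khaleghi:16}. There are $N$ infinite random
sequences on one probability space. Each has a stationary ergodic
distribution, while their joint distribution $P$ is \emph{arbitrary}. The
sample $\x_i$ consists of the first $n_i$ terms of the $i$th sequence, and
$n:=\min_in_i$. Our algorithms read only the first $n$ terms of each sample.
Let $\rho_1,\dots,\rho_k$ be the distinct marginal distributions. The
\emph{target clustering} $I$ is the partition of $\{1..N\}$ according to the
marginal distribution. A \emph{clustering function} maps the samples to a
partition $T$ of $\{1..N\}$.

\begin{definition}[consistency]
A clustering function is strongly consistent for $P$ if, $P$-almost surely,
$T=I$ whenever $n$ is large enough. It is weakly consistent for $P$ if
$P(T=I)\to1$ as $n\to\infty$.
\end{definition}

\subsection{Unknown number of clusters, unknown mixing rates}
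Algorithm~\ref{alg} is the farthest-point procedure of
\cite{Gonzalez:85,Ryabko:10clust} with a stopping rule added. It may be given
an upper bound $K$ on the number of clusters; if there is none, then $K=N$.
What is new is the dissimilarity. For $\x=X_{1..n}$ and $\y=Y_{1..n}$ define
\begin{equation}\label{eq:D}
 D(\x,\y):=\sum_{r:\ \sqrt n<2^r\le n}\hat d\,(X_{1..2^r},Y_{1..2^r})^2 .
\end{equation}

\begin{algorithm}[ht]
\caption{Clustering with a dissimilarity $D$}\label{alg}
\begin{algorithmic}
\STATE INPUT: samples $\x_1,\dots,\x_N$; optionally a bound $K$ (default $K=N$).
\STATE $C:=\{1\}$
\WHILE{$|C|<K$ and $\max_i\min_{c\in C}D(\x_i,\x_c)>1$}
\STATE Add to $C$ an index $i$ that attains this maximum.
\ENDWHILE
\STATE Attach each $i$ to a centre $c\in C$ that minimizes $D(\x_i,\x_c)$.
\STATE OUTPUT: the resulting partition.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[a universal rate of concentration]\label{p:conc}
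For every $\alpha$-mixing $\rho$ there are non-random $z_r\in\ell_2$ such that
\[
 \sum_r\|\Phi(X_{1..2^r})-z_r\|^2<\infty\quad\rho\text{-a.s.}
\]
Consequently, \eqref{eq:key} holds for any two sequences with distribution
$\rho$, whatever their joint distribution.
\end{proposition}
\begin{proof}
Take $Z_r=\Phi(X_{1..2^r})$ and $Z_r^-=\Phi(X_{-2^r+1..0})$, and let $S_r$ be
the averages of Lemma~\ref{l:square} for $f_t=\phi_t$. By \eqref{eq:edge} and
the first claim of that lemma,
\[
 \|Z_r^g-Z_r^-\|\le\|S_r(0)-S_r(-2^r)\|+(2g+4)2^{-r}.
\]
The second claim of the lemma now gives \eqref{eq:pred}, and
Lemma~\ref{l:dec} provides the points $z_r$. They depend only on $\rho$, so
\eqref{eq:key} follows from
\[
 \hat d(X_{1..2^r},Y_{1..2^r})^2
 \le2\|\Phi(X_{1..2^r})-z_r\|^2+2\|\Phi(Y_{1..2^r})-z_r\|^2.\qedhere
\]
\end{proof}
The proposition says nothing about how fast $z_r$ approaches $\Phi(\rho)$.
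This is why \eqref{eq:D} compares prefixes of equal length: the unknown points
$z_r$ cancel.

\begin{theorem}[consistency without rates]\label{th:main}
Let the samples have stationary ergodic marginals and an arbitrary joint
distribution. Algorithm~\ref{alg} with the dissimilarity \eqref{eq:D} is
strongly consistent in each of the following cases:
\begin{itemize}
\item[(i)] $K\ge k$ (for example, $K=N$), and every distribution that generates
more than one sample is $\alpha$-mixing;
\item[(ii)] $K=k$.
\end{itemize}
This remains true if only the coordinates $i\le\log n$ of $\Phi$ are used. The
algorithm then takes $O((Nn+N^2)\log^2n)$ arithmetic operations and
comparisons.
\end{theorem}
\begin{proof}
Call a value $D(\x_i,\x_{i'})$ \emph{inner} if the two samples are in the same
target cluster, and \emph{outer} otherwise. We first check that, for any
dissimilarity, the output is $I$ provided that $K\ge k$ and
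\begin{equation}\label{eq:sep}
 \begin{gathered}
 \text{every outer value exceeds $1$ and exceeds every inner value, and}\\
 \text{either $K=k$ or every inner value is at most $1$.}
 \end{gathered}
\end{equation}
As long as some target cluster has no centre, $\min_{c\in C}D(\x_i,\x_c)$ is an
outer value for the samples of such clusters, and is at most an inner value
for all other samples. So the loop continues and puts the next centre in a
cluster that has none. Once each of the $k$ clusters has a centre, the loop
stops by the second line of \eqref{eq:sep}. Every sample is then attached to
the centre of its own cluster.

Let $L_n\to\infty$ be the number of terms in \eqref{eq:D}. If $\x$ and $\y$
have distributions $\rho$ and $\rho'$, then \eqref{eq:erg} gives
$D(\x,\y)/L_n\to d(\rho,\rho')^2$ a.s. Hence the first line of \eqref{eq:sep}
holds from some $n$ on, which proves (ii). In case (i), an inner value is
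either $D(\x_i,\x_i)=0$, or is at most the tail $r>\frac12\log n$ of a series
that converges a.s.\ by Proposition~\ref{p:conc}. Thus all inner values tend
to $0$, and (i) follows.

Dropping the coordinates $i>\log n$ changes each term of \eqref{eq:D} by at
most $2/n$, so it changes $D$ by $o(1)$ and the argument is unaffected. One
pass over a sample gives the remaining frequencies for all dyadic prefixes.
Since $|B_i|\le i$, it costs $O(n\log^2n)$. After that, each value of $D$
costs $O(\log^2n)$.
\end{proof}

\noindent{\bf A growing number of samples.}
Case (i) carries over to the on-line setting of \cite{Khaleghi:16}, where new
samples keep arriving and the length of each one tends to infinity. Compute
$D$ for each pair with $n$ equal to the smaller of the two lengths. Go through
the samples in the order of arrival. Put each one in the cluster of the
earliest preceding sample at dissimilarity at most $1$, or open a new cluster
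if there is no such sample. The decisions about the first $N$ samples involve
no other samples. Hence, almost surely, for every $N$ they are all correct
from some time on. The number of clusters may be unknown, and even infinite.

\subsection{Speed of convergence}
The sum \eqref{eq:D} has about $\frac12\log n$ terms, so the distances it
detects are of order $(\log n)^{-1/2}$. For processes that mix fast one would
like to do much better. We now show that this is possible without knowing
that they mix fast, and without losing consistency for those that do not.

For $n\ge256$ define the integer $j\ge1$ by $(j+1)^3\le\log n<(j+2)^3$, and
put
\[
 m:=2^{j^3},\qquad R:=\{j^3+j^2+1,\dots,j^3+2j^2\},\qquad
 H:=\{1,\tfrac12,\tfrac14,\dots,\tfrac1m\}.
\]
Since $\log(n/m)\le6(\log n)^{2/3}+2$, we have $m=n^{1-o(1)}$. Give the block
$X_{t..t+m-1}$, $t\ge1$, the weight
$p_t:=j^{-2}\sum_{r\in R}2^{-r}\one\{t\le2^r\}$. These weights sum to $1$, and
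every block of positive weight lies within the first $n$ observations. Define
\[
 \mu_h(\x):=\sum_tp_t\,\psi\big(\Phi(X_{t..t+m-1})/h\big),\qquad
 D^*(\x,\y):=\max_{h\in H}\|\mu_h(\x)-\mu_h(\y)\|^2 .
\]
The map $\psi$ is not needed to compute $D^*$. By \eqref{eq:gauss}, the squared
norm equals $\kappa_h(\x,\x)+\kappa_h(\y,\y)-2\kappa_h(\x,\y)$, where
\[
 \kappa_h(\x,\y):=\langle\mu_h(\x),\mu_h(\y)\rangle
 =\sum_{s,t}p_sp_t\exp\big(-\hat d(X_{s..s+m-1},Y_{t..t+m-1})^2/h^2\big).
\]

\begin{theorem}[an adaptive error bound]\label{th:adapt}
Run Algorithm~\ref{alg} with the dissimilarity $D^*$ and $K=N$. It is strongly
consistent under the assumptions of Theorem~\ref{th:main}(i). Moreover, if
$n\ge256$ and the distinct distributions $\rho_1,\dots,\rho_k$ are at distance
at least $\Delta$ from each other, where $4/m\le\Delta\le1$, then
\begin{equation}\label{eq:bound}
 P(T\ne I)\le N\max_{\rho\in\{\rho_1,\dots,\rho_k\}}
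 \Big(20\,\rho\big(\|\Phi(X_{1..m})-\Phi(\rho)\|>\tfrac{\Delta}{40}\big)
 +2^{18}\alpha_\rho(m)+\eta_n\Big),
\end{equation}
where $\eta_n:=128\,mj^2\exp(-2^{j^2-13})$ tends to zero faster than any power
of $n$.
\end{theorem}
In words, the algorithm succeeds once samples of length $n^{1-o(1)}$ estimate
their distributions to within a fixed fraction of $\Delta$. It knows neither
$\Delta$ nor the accuracy of these estimates.

\begin{proof}
We introduce two properties of a single sample, one controlling the inner
values and the other the outer values. Then we show that they hold eventually,
and bound the probability that they fail.

\emph{Inner values.} For a distribution $\rho$ let
$\bar\mu_h:=\E\psi(\Phi(X_{1..m})/h)=\E\mu_h(\x)$ and
$\bar\kappa_h:=\|\bar\mu_h\|^2$. By \eqref{eq:gauss},
$\bar\kappa_h=\E\exp(-\|U-\tilde U\|^2/h^2)$ for independent copies
$U,\tilde U$ of $\Phi(X_{1..m})$. So $\bar\kappa_h$, like $\kappa_h(\x,\y)$, is
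a non-decreasing function of $h$ with values in $[0,1]$. Split $[0,1]$ into
$16$ intervals of equal length. For each interval select the smallest and the
largest $h\in H$, if any, for which $\bar\kappa_h$ lies in it. This gives a
non-random set $H^*$ of at most $32$ bandwidths, depending on $\rho$ and $j$.
Call a sample $\x$ from $\rho$ \emph{regular} if
$\|\mu_h(\x)-\bar\mu_h\|\le1/16$ for all $h\in H^*$.

Let $\x,\y$ be regular samples from $\rho$, possibly the same one. Then
$|\kappa_h(\x,\y)-\bar\kappa_h|\le2/16$ for $h\in H^*$. Every $h\in H$ lies
between two elements of $H^*$ whose values of $\bar\kappa$ are in the same
interval as $\bar\kappa_h$. By monotonicity,
$|\kappa_h(\x,\y)-\bar\kappa_h|\le3/16$ for all $h\in H$. Therefore
$D^*(\x,\y)\le4\cdot3/16=3/4$.

\emph{Outer values.} Call a block of a sample from $\rho$ \emph{bad} if its
image under $\Phi$ is farther than $\Delta/40$ from $\Phi(\rho)$, and
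\emph{good} otherwise. Call the sample \emph{accurate} if its bad blocks have
total weight at most $1/20$. Let $\x,\y$ be accurate samples from different
distributions. Since $4/m\le\Delta\le1$, there is an $h\in H$ with
$\Delta/8<h\le\Delta/4$. Two good blocks of one sample are within
$\Delta/20<0.4h$ of each other. A good block of $\x$ and a good block of $\y$
are at least $0.95\Delta\ge3.8h$ apart. Hence
\[
 \kappa_h(\x,\x),\ \kappa_h(\y,\y)\ge0.95^2e^{-0.16}>0.75,\qquad
 \kappa_h(\x,\y)\le1-0.95^2+e^{-14}<0.1,
\]
and $D^*(\x,\y)>1.3$.

By \eqref{eq:sep}, the output is $I$ if all samples are accurate and all
samples in clusters of size at least two are regular.

\emph{Samples from an $\alpha$-mixing process are eventually regular.} For
each $j$ choose a non-random $h_j\in H$. Let $S_r$ be the averages of
Lemma~\ref{l:square} for $f_t=\psi(\Phi(X_{t..t+m-1})/h_j)$, and set
\[
 Z_j:=\mu_{h_j}(\x)=j^{-2}\sum_{r\in R}S_r(0),\qquad
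 Z_j^-:=j^{-2}\sum_{r\in R}S_r(-2^r-m).
\]
The variable $Z_j^-$ is $\F_0$-measurable. For $r\in R$ we have
$2^{1-r}(g+m)\le(g+1)2^{-j^2}$, so
\[
 \|S_r(g)-S_r(-2^r-m)\|\le\|S_r(0)-S_r(-2^r)\|+(g+1)2^{-j^2}.
\]
Since $|R|=j^2$, convexity of the squared norm and Lemma~\ref{l:square} give
\[
 \E\|Z_j^g-Z_j^-\|^2\le8j^{-2}+2(g+1)^24^{-j^2}.
\]
This is summable in $j$, so $\mu_{h_j}(\x)-\bar\mu_{h_j}\to0$ a.s.\ by
Lemma~\ref{l:dec}. It remains to apply this to $32$ sequences $(h_j)$ that
together exhaust $H^*$ for every $j$.

\emph{Samples from an ergodic process are eventually accurate.} Here $\Delta$
is fixed, equal to the least distance between distinct distributions (or to
$1$ if $k=1$). We use the classical argument of \cite{Breiman:57}. Let $G_t^u$
be the indicator of the event that
$\|\Phi(X_{t..t+v-1})-\Phi(\rho)\|>\Delta/40$ for some $v\ge u$. As soon as
$m\ge u$, the weight of the bad blocks is at most $\sum_tp_tG_t^u$. This is a
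convex combination of ergodic averages of $(G_t^u)_t$ of lengths at least $m$,
so it tends to $\E G_1^u$ a.s. By \eqref{eq:erg}, $\E G_1^u\to0$ as
$u\to\infty$. Thus the weight of the bad blocks tends to $0$ a.s., and strong
consistency is proved.

\emph{The finite-sample bound.} By Markov's inequality, the probability that a
sample is not accurate is at most the first term in the brackets of
\eqref{eq:bound}. For regularity, fix $h\in H^*$, let
$f_t=\psi(\Phi(X_{t..t+m-1})/h)$, and write $f_t-\bar\mu_h=e_t+e_t'$ with
\[
 e_t:=\E(f_t|\F_{t-m})-\bar\mu_h,\qquad e'_t:=f_t-\E(f_t|\F_{t-m}).
\]
By \eqref{eq:k2} and convexity, $\E\|\sum_tp_te_t\|^2\le8\alpha(m)$. Hence
$\|\sum_tp_te_t\|>1/32$ has probability at most $2^{13}\alpha(m)$.

The variable $e_t'$ is $\F_{t+m}$-measurable, has norm at most $2$, and
satisfies $\E(e_t'|\F_{t-m})=0$. So the $e'_t$ with $t$ in one residue class
modulo $2m$ are martingale differences. By \cite[Theorem~3.5]{Pinelis:94}, the
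average of $L$ martingale differences of norm at most $2$ in a separable
Hilbert space has norm greater than $\epsilon$ with probability at most
$2\exp(-L\epsilon^2/8)$. For $r\in R$, each residue class has
$L=2^r/(2m)\ge2^{j^2}$ elements in $\{1..2^r\}$, and $\sum_tp_te_t'$ is a
convex combination of the resulting $2mj^2$ averages. Therefore
$\|\sum_tp_te'_t\|>1/32$ has probability at most $4mj^2\exp(-2^{j^2-13})$. A
union bound over $H^*$ and over the $N$ samples gives \eqref{eq:bound}.
\end{proof}

Using only the coordinates $i\le3\log n$ of $\Phi$ changes each exponent in
$\kappa_h$ by at most $2/n$, and hence changes $D^*$ by at most $8/n\le1/32$.
This fits within the margins $3/4<1<1.3$ of the proof. So the theorem also
holds for this truncated version, which takes $O(N^2n^2\log n)$ operations.

\begin{proposition}[the optimal separation exponent]\label{p:rate}
Fix $a>0$ and $c\ge1$. Let $\mathcal M$ be the set of stationary processes with
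$\alpha(l)\le cl^{-a}$ for all $l\ge1$, and let
$\theta:=\min\{a/(1+a),1/2\}$. Let $\mathcal P(\Delta)$ be the set of joint
distributions of $N$ sequences whose marginals are in $\mathcal M$ and are
pairwise either equal or at distance at least $\Delta$.
\begin{itemize}
\item[(i)] For every $N$ and $\epsilon\in(0,\theta)$, the error probability of
the algorithm of Theorem~\ref{th:adapt} tends to $0$ uniformly over
$\mathcal P(n^{-\theta+\epsilon})$.
\item[(ii)] If $N=3$ and $0<\Delta_n=o(n^{-\theta})$, then every clustering
function has worst-case error probability at least $1/2-o(1)$ over
$\mathcal P(\Delta_n)$ on samples of length $n$. This holds even if the samples
are independent and $k=2$ is known.
\end{itemize}
\end{proposition}
The exponent $a/(1+a)$ is the one that appears in the strong laws for mixing
sequences of \cite{Rio:95}. We prove directly the estimate that we need.

\begin{proof}
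(i) We may assume $a\le1$. By \eqref{eq:bound}, Markov's inequality and
$m=n^{1-o(1)}$, it suffices to show that, uniformly over $\mathcal M$,
\begin{equation}\label{eq:L1}
 \E\|\Phi(X_{1..m})-\Phi(\rho)\|=O\big(m^{-\theta}\sqrt{\log m}\big).
\end{equation}
Let $q:=\lceil m^{1/(1+a)}\rceil$ and fix $i\le q$. Put
\[
 Y_t:=\one\{X_{t..t+|B_i|-1}\in B_i\}-\rho(B_i),\qquad
 Q_t:=\E(Y_t|\F_{t-q}),\qquad Y_t':=Y_t-Q_t .
\]
By \eqref{eq:cov},
$\E|Q_t|=\Cov(\operatorname{sign}Q_t,Y_t)\le4\alpha(q)=O(m^{-\theta})$. The
quantity $|\E Y'_tY'_{t+l}|$ is at most $1$ for $0\le l<i$. For $l\ge i$ it is
at most $4\alpha(l-i+1)+12\alpha(q)$, as one sees by expanding the product.
For $l\ge2q$ it is zero, because then $Y'_t$ is $\F_{t+l-q}$-measurable. Thus
\[
 \E\Big(\frac1m\sum_{t=1}^mY_t'\Big)^2
 \le\frac2m\Big(i+4\sum_{l=1}^{2q}\alpha(l)+24q\alpha(q)\Big)
 =O\Big(\frac{i+q^{1-a}\log m}{m}\Big)=O(i\,m^{-2\theta}\log m).
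\]
So $\E|\frac1m\sum_{t\le m}Y_t|=O(m^{-\theta}\sqrt{i\log m})$. Multiply by
$2^{-i/2}$ and sum over $i\le q$. The coordinates $i>q$ contribute
$O(2^{-q/2})$, and the boundary effect \eqref{eq:edge} contributes $2/m$. This
gives \eqref{eq:L1}.

(ii) Pick a letter in $B_1$ and a letter outside it, and call them $1$ and $0$.
Put $\delta:=2\Delta_n$. Two processes on these letters whose probabilities of
$1$ differ by $\delta$ are at distance at least $\delta/\sqrt2\ge\Delta_n$. We
find such a pair $\rho,\rho'\in\mathcal M$ for which the distributions of
$X_{1..n}$ are $o(1)$ apart in total variation.

If $a\ge1$, take i.i.d.\ processes with parameters $1/2$ and $1/2+\delta$. The
Kullback--Leibler divergence is $O(n\delta^2)=o(1)$. If $a<1$, let $\rho$ be
identically $0$. Let $\rho'$ be the stationary Markov chain that at each step,
with probability $p:=\delta^{1/a}$, redraws its state from the
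Bernoulli($\delta$) distribution, and otherwise keeps it. By the Markov
property, the covariance of an event in $\F_0$ and an event in
$\sigma(X_l,X_{l+1},\dots)$ equals $\Cov(u(X_0),v(X_l))$ for some
$u,v:\{0,1\}\to[0,1]$. Hence
\[
 \alpha_{\rho'}(l)\le\Cov(X_0,X_l)\le\delta(1-p)^l\le p^ae^{-pl}\le l^{-a}.
\]
The $\rho'$-probability that $X_{1..n}$ contains a $1$ is at most
$\delta+np\delta=\delta+n\delta^{1/\theta}=o(1)$.

In both cases the product distributions $\rho\times\rho'\times\rho$ and
$\rho\times\rho'\times\rho'$ have different target clusterings, and the
distributions of the data under them are $o(1)$ apart in total variation. So
the two error probabilities sum to at least $1-o(1)$.
\end{proof}

\subsection{A necessary and sufficient condition}
Clustering with unknown $k$ is possible for $\alpha$-mixing processes and
impossible for $B$-processes. We now locate the boundary. In this section $A$
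is finite. Then $(\mathcal S,d)$ is compact, and the probability of any event
that depends on finitely many letters is a continuous function on
$\mathcal S$. Every $\lambda\in\mathcal S$ has a unique ergodic decomposition
$\lambda=\int_{\mathcal E}\rho\,dW_\lambda(\rho)$; see \cite{Gray:88} for these
facts. Let
\[
 w(\lambda):=\max_{\rho\in\mathcal E}W_\lambda(\{\rho\})
\]
be the weight of the heaviest ergodic component of $\lambda$. As in
Theorem~\ref{th:main}(i), only the distributions that generate more than one
sample will be restricted.

\begin{theorem}[which classes can be clustered]\label{th:crit}
Let $A$ be finite and $\mathcal C\subset\mathcal E$. The following are
equivalent.
\begin{itemize}
\item[(a)] There is a clustering function, not given $k$, that is weakly
consistent whenever all marginals are in $\mathcal E$ and those that generate
more than one sample are in $\mathcal C$.
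\item[(b)] There is such a function for two independent samples of equal
length.
\item[(c)] For every $\epsilon>0$, the class $\mathcal C$ is covered by
countably many closed subsets of $\mathcal S$ on which $w\ge1-\epsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (a) implies (b). Assume (b), and let $E_n\subset A^n\times A^n$ be the
set of pairs that are put in one cluster. The sets
\[
 \mathcal K_u:=\{\lambda\in\mathcal S:\ (\lambda\times\lambda)(E_n)\ge1-\epsilon
 \text{ for all }n\ge u\},\qquad u\in\N,
\]
are closed, and by consistency they cover $\mathcal C$. Also by consistency,
$(\rho\times\rho')(E_n)\to0$ for all distinct $\rho,\rho'\in\mathcal E$. For
$\lambda\in\mathcal K_u$, bounded convergence then gives
\[
 1-\epsilon\le\limsup_n\iint(\rho\times\rho')(E_n)\,dW_\lambda(\rho)\,
 dW_\lambda(\rho')\le\sum_\rho W_\lambda(\{\rho\})^2\le w(\lambda).
\]
This proves (c).

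Assume (c). List the sets of the covers for $\epsilon=\frac12,\frac13,\dots$ in
one sequence $\mathcal K_1,\mathcal K_2,\dots$, and let $\epsilon_u$ be the
value of $\epsilon$ for which $\mathcal K_u$ was taken. For every
$\rho\in\mathcal C$ we have $\inf\{\epsilon_u:\rho\in\mathcal K_u\}=0$.

Fix $j\in\N$, $u\le j$ and $\lambda\in\mathcal K_u$. Let $z$ be the image under
$\Phi$ of a heaviest component of $\lambda$. By \eqref{eq:erg} there is a
length $v\ge j$ such that
\begin{equation}\label{eq:loc}
 \lambda\big(\|\Phi(X_{1..v})-z\|\le1/j\big)>1-2\epsilon_u .
\end{equation}
By continuity, \eqref{eq:loc} holds with the same $v$ and $z$ in a
neighbourhood of $\lambda$. Each $\mathcal K_u$ is covered by finitely many
such neighbourhoods. So there is an $M_j\ge j$ such that, for all $u\le j$ and
$\lambda\in\mathcal K_u$, inequality \eqref{eq:loc} holds for some
$v\in\{j..M_j\}$ and some $z$. We may take $M_j$ strictly increasing. For
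$M_j\le n<M_{j+1}$, run Algorithm~\ref{alg} with $K=N$ and the dissimilarity
\[
 D^\circ(\x,\y):=\frac j2\,\min_{j\le v\le M_j}\hat d(X_{1..v},Y_{1..v}).
\]
By \eqref{eq:erg}, all outer values tend to infinity a.s. Let two samples have
the same distribution $\rho\in\mathcal C$, and let $\rho\in\mathcal K_u$. For
$j\ge u$, apply \eqref{eq:loc} to both samples with the same $v$ and $z$. The
union bound and the triangle inequality give
$P(D^\circ(\x,\y)>1)\le4\epsilon_u$. Since $\epsilon_u$ can be taken
arbitrarily small, this probability tends to $0$. Thus \eqref{eq:sep} holds
with probability tending to $1$, which proves (a).
\end{proof}

Condition (c) holds for the class of $\alpha$-mixing processes, by
Theorem~\ref{th:main}. It also holds for every compact subset of $\mathcal E$,
mixing or not, and it is preserved under countable unions.

The proof of necessity uses the requirement that distinct ergodic processes be
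told apart even if they lie outside $\mathcal C$. If $\mathcal C$ is a Borel
set and $W_\lambda(\mathcal C)=1$ for every $\lambda$ in its closure, then this
requirement can be dropped: intersect the sets $\mathcal K_u$ with that
closure. For other classes we do not claim that (c) is necessary when all the
samples are known to come from $\mathcal C$.

\section{Conclusion}
The number of clusters can be recovered, with finitely many errors almost
surely, under the purely qualitative assumption that the processes are
$\alpha$-mixing. Under polynomial mixing, ignorance of the rate and of the
number of clusters does not even change the exponent of the smallest
detectable separation. The constants in Theorem~\ref{th:adapt} are large and
we have not tried to optimize them. We do not know whether its $n^{o(1)}$ loss
in the sample length can be made polylogarithmic while keeping strong
consistency for all $\alpha$-mixing processes.

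Theorem~\ref{th:crit} concerns weak consistency and finite alphabets. For
general hypotheses about ergodic processes, weak consistency can be attainable
when strong consistency is not \cite{Yao:26}. A criterion for strongly
consistent clustering may therefore differ from ours. Finding it, and
extending the criterion to real-valued processes, are open problems.

\end{document}
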